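# Optimal Estimation in Semiparametric Mixture Regression with an Unspecified Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of linear regressions whose errors share an unspecified distribution up to scale, a kernel-based EM estimator is known to be asymptotically normal. That result requires a compactly supported error density bounded away from zero and a known number of components. It also assumes that the algorithm converges to a unique point near the truth, and it does not address efficiency. We construct an estimator that is root-$n$ consistent and asymptotically normal for every error law with a finite fourth moment, with an arbitrary and unknown number of components. Under a mild design condition, it attains the exact local asymptotic minimax risk at every error density with sufficient polynomial decay, with no smoothness assumption. It attains the semiparametric information bound for a class that includes all finite normal mixtures and all log-concave densities with finite Fisher information. We also estimate the error density at the rate available when the errors are observed.

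## 1. Introduction

When a sample pools several subpopulations and membership is not recorded, it is natural to give each subpopulation its own regression. Let $Z\in\{1,\dots,m\}$ be the unobserved label, with $\mathrm{pr}(Z=j)=\pi_j$. Let $X=(1,W^T)^T$, where $W\in\mathbb R^p$ has an unknown law $Q$. We observe $n$ independent copies of $(W,Y)$, where

$$Y=X^T\beta_Z+\sigma_Z\,\epsilon. \tag{1}$$

Here $W$, $Z$ and $\epsilon$ are independent, and $\epsilon$ has an unspecified law $G$ with mean zero and variance one. With $\tau_j=1/\sigma_j$, the parameter of interest is

$$\theta=(\pi_1,\dots,\pi_{m-1},\beta_1^T,\dots,\beta_m^T,\tau_1,\dots,\tau_m)^T\in\mathbb R^d.$$

If $G$ has a density $g$, the conditional density of $Y$ is

$$f(y\mid w)=\sum_{j=1}^m\pi_j\tau_j\,g\{\tau_j(y-x^T\beta_j)\},\qquad x=(1,w^T)^T. \tag{2}$$

Hunter and Young (2012) studied the case of equal scales. Ma, Wang, Xu and Yao (2018), whose work is the closest to ours, introduced (2) and proved that it is identifiable when the slopes are distinct. Their Theorem 2 states that a kernel-based EM estimator of $\theta$ is asymptotically normal. It takes $m$ as known and requires $g$ to be compactly supported, smooth and bounded away from zero on its support, which excludes normal errors. It also assumes that the algorithm has a unique limit near the truth. The limiting covariance is not compared with a lower bound.

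Other results concern related models. Bordes, Kojadinovic and Vandekerkhove (2013) obtained asymptotic normality for two components, one of which is known. Hu, Yao and Wu (2017) used log-concave errors, and Oh, Lachos and Seo (2026) proved consistency for errors that are normal scale mixtures. Kitamura and Laage (2018) identified nonparametric switching regressions, including the number of components, from transforms of the conditional law. Gao and Pesaran (2023) proved asymptotic normality for discrete random slopes using moment equations up to order $2m-1$, so their moment requirements grow with $m$. Efficiency results are available for multivariate mixtures with conditionally independent coordinates (Gassiat, Rousseau and Vernet, 2018). They are also available for latent class index models, under conditions that allow every label to be recovered (Teng, Fan, Chiang and Lim, 2026). We know of no estimator shown to be efficient in (2) for general $m$.

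In this article we give such an estimator. Its asymptotic normality requires only the identifiability conditions of Ma et al. and $E\epsilon^4<\infty$, whatever the value of $m$. We then determine the exact local minimax risk and show that the estimator attains it, even when $g$ is discontinuous. Under the density assumption of Ma et al., it estimates the slopes and the scale ratios with error $o_p(n^{-1/2})$. We also improve their rate for estimating $g$.

The construction draws on several known ideas. Estimation from empirical characteristic functions was studied by Feuerverger and McDunnough (1981), and was applied to semiparametric mixtures by Butucea and Vandekerkhove (2014). Our final step is a form of the regularized method of moments of Carrasco and Florens (2000). The use of many restrictions to reach efficiency appears in Newey (1988), and its geometry is described by Chen and Santos (2018). The main work here is to find restrictions that eliminate $G$ and to prove that they lose no information.

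Section 2 presents the restrictions, the estimators and their properties. Section 3 gives examples, and Section 4 discusses open questions. All proofs are in the Supplement.

## 2. Mixture of regressions with a common nonparametric error law

### 2.1 Identifiability results

Write $\beta_j=(\alpha_j,b_j^T)^T$. Let $\Theta_m$ be the open set on which all $\pi_j$ and $\tau_j$ are positive and the slopes $b_j$ are distinct. Let $\mathcal G$ be the set of laws with mean zero, variance one and finite fourth moment. We write $P_{\theta,G}$ for the law of $(W,Y)$, $\mathbb P_n$ for the empirical law, and $PU=\int U\,dP$. The following is assumed throughout.

**C1.** $\theta\in\Theta_m$ for some $m\ge1$, $G\in\mathcal G$, and the support of $Q$ contains a nonempty open set.

If $\varphi$ is the characteristic function of $G$, then

$$c_t(w):=E(e^{itY}\mid W=w)=\sum_j\pi_je^{itx^T\beta_j}\varphi(\sigma_jt).$$

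For each $t$, this is a linear regression on $e_t(w)=(\pi_je^{itx^T\beta_j})_{j\le m}$. Its coefficients are rescaled copies of a single function. We express both facts as equations that do not involve $\varphi$.

Put $\kappa(w)=e^{-|w|^2}$. For a candidate $\theta$ and a measure $P$, let

$$\Gamma(t)=P(\kappa\,\bar e_te_t^T),\quad \gamma(t)=P(\kappa\,\bar e_te^{itY}),\quad \Delta=\det\Gamma,\quad N=\mathrm{adj}(\Gamma)\gamma,$$

where adj denotes the adjugate matrix. For $(t,v)\in\mathbb R\times\mathbb R^p$ and $j,k\le m$, define

$$
\begin{aligned}
M_0(t,v)&=\Delta(t)\,P(\kappa e^{iv^TW+itY})-P(\kappa e^{iv^TW}e_t^T)\,N(t),\\
M_{jk}(t,v)&=\Delta(\tau_kt)N_j(\tau_jt)-\Delta(\tau_jt)N_k(\tau_kt),\\
L_1&=P\Big[\kappa\Big\{Y-\sum_j\pi_jX^T\beta_j\Big\}\Big],\\
L_2&=P\Big[\kappa\Big\{Y^2-\sum_j\pi_j\big((X^T\beta_j)^2+\sigma_j^2\big)\Big\}\Big].
\end{aligned}
$$

The functions $M=(M_0,M_{jk})$ belong to the $L_2$ space of the standard normal law of $(t,v)$, which we regard as a real Hilbert space. Let $\mathbb H$ be its orthogonal sum with $\mathbb R^2$, and set

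$$\Psi(\theta,P)=(M,L_1,L_2)\in\mathbb H.$$

The norm $\|\Psi\|$ does not depend on how the components are labeled.

**Theorem 1 (Identifiability).** *Assume C1 and let $P=P_{\theta,G}$.*

*(i) For any $m'\ge1$ and $\theta'\in\Theta_{m'}$, $\Psi(\theta',P)=0$ if and only if $m'=m$ and $\theta'$ is a relabeling of $\theta$.*

*(ii) The derivative $J=\partial_\theta\Psi(\theta,P):\mathbb R^d\to\mathbb H$ is injective, and its range contains $\{0\}\oplus\mathbb R^2$.*

**Remark 1.** The matrix $\Gamma(t)$ is singular at $t=0$ when $m\ge2$. Using its adjugate makes $M$ a polynomial in the means of bounded functions. The unbounded equations $L_1=L_2=0$ only fix the location and scale of $G$. This is why four moments suffice for every $m$.

### 2.2 Estimation algorithms

Let $\zeta(w,y;\theta,P)\in\mathbb H$ be the derivative of $\Psi(\theta,\cdot)$ at $P$ in the direction of a unit point mass at $(w,y)$. Let $\mathcal K_l$ be the compact set of parameters with at most $l$ components for which $|\beta_j|\le l$ and all of $\pi_j$, $\tau_j$, $\sigma_j$ and $|b_j-b_k|$, $j\neq k$, are at least $1/l$. Choose $\lambda_n\to0$ with $n\lambda_n^3\to\infty$, for example $\lambda_n=n^{-1/4}$. Minimizers are chosen measurably, and a generalized inverse is used whenever a sample matrix is singular.

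**Algorithm 1.**

1. Let $\hat l$ be the least $l\le n$ with $\min_{\mathcal K_l}\|\Psi(\cdot,\mathbb P_n)\|\le n^{-1/4}$, or $\hat l=n$ if there is none. Let $\tilde\theta$ minimize $\|\Psi(\cdot,\mathbb P_n)\|$ over $\mathcal K_{\hat l+1}$, and let $\hat m$ be its number of components.

2. With $\hat J=\partial_\theta\Psi(\tilde\theta,\mathbb P_n)$ and $\hat\zeta_i=\zeta(W_i,Y_i;\tilde\theta,\mathbb P_n)$, compute
$$\hat\ell_i=-(\hat J^*\hat J)^{-1}\hat J^*\hat\zeta_i,\qquad \hat\xi_i=\hat\zeta_i+\hat J\hat\ell_i,$$
where $*$ denotes the adjoint.

3. Let the linear map $\hat R$ minimize $n^{-1}\sum_i|\hat\ell_i-R\hat\xi_i|^2+\lambda_n\|R\|^2$, where $\|R\|$ is the Hilbert–Schmidt norm. Return
$$\hat\theta=\tilde\theta-\hat R\,\Psi(\tilde\theta,\mathbb P_n),\qquad \hat V=n^{-1}\sum_i(\hat\ell_i-\hat R\hat\xi_i)(\hat\ell_i-\hat R\hat\xi_i)^T.$$

Step 3 is a ridge regression and reduces to an $n\times n$ linear system. It removes the part of the error of $\tilde\theta$ that can be predicted from the remaining lack of fit.

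To estimate $g$, we treat low and high frequencies separately. Fix an even $\rho\in C_c^\infty(-1,1)$ that equals one on $[-1/2,1/2]$, and a bandwidth $h\le1$.

**Algorithm 2.** Compute $\hat\theta$ from one half of the sample. Use the other half as follows.

1. With $\Gamma$ and $\gamma$ evaluated at $\hat\theta$ and the empirical law, choose the characteristic function $\tilde\varphi$ of a law in $\mathcal G$ to minimize, within $1/n$,
$$\int_{-1}^1\big|\gamma(t)-\Gamma(t)\{\tilde\varphi(\hat\sigma_jt)\}_j\big|^2dt.$$

2. For $1/2\le|t|\le1/h$, regress $e^{itY_i}$ on the entries of the vectors $X_ie^{itX_i^T\hat\beta_j}$, $j\le\hat m$, by least squares with weights $\kappa(W_i)$. Let $\hat\pi_1\hat A(t)$ be the coefficient of $e^{itX_i^T\hat\beta_1}$.

3. Return
$$\hat g(u)=\frac{\hat\sigma_1}{2\pi}\int e^{-it\hat\sigma_1u}\big[\rho(t)\tilde\varphi(\hat\sigma_1t)+\{\rho(ht)-\rho(t)\}\hat A(t)\big]dt.$$

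### 2.3 Asymptotic properties

Let $r$ be the least degree of a polynomial on $\mathbb R^p$ that is nonzero at exactly one of $b_1,\dots,b_m$. Then $r\le m-1$, and $r\le1$ if the slopes are affinely independent. Some of our results use the following further assumptions.

**C2.** $Q$ dominates a positive multiple of Lebesgue measure on an open ball $D$, and $E|W|^2<\infty$.

**C3.** $G$ has a density with $g(u)\le C(1+|u|)^{-2r-6}$ for some $C$.

**C4.** $G$ has finite Fisher information, meaning that it has an absolutely continuous density with $\int(1+u^2)g'^2/g<\infty$. Moreover, for some $c,C>0$, we have $g(u')\le Ce^{-c|u'-u|}g(u)$ whenever $u$ lies between $0$ and $u'$.

Taking $u=0$ shows that C4 implies C3.

To describe the limit, evaluate $J$ and $\zeta=\zeta(W,Y)$ at the truth, and put

$$\ell=-(J^*J)^{-1}J^*\zeta,\qquad \xi=\zeta+J\ell.$$

Let $\psi$ be the residual from projecting each coordinate of $\ell$ on the closure of $\{\langle e,\xi\rangle:e\in\mathbb H\}$ in $L_2(P_{\theta,G})$. Define $V=E(\psi\psi^T)$. In all statements, estimated labels are matched to the true ones.

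**Theorem 2.** *Under C1, $\mathrm{pr}(\hat m=m)\to1$ and*

$$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\psi(W_i,Y_i)+o_p(1)\to N(0,V)$$

*in distribution. In addition, $\hat V\to V$ in probability.*

Theorem 2 requires no error density, no moments of $W$ and no starting value. The fourth moment is natural even for $m=1$, where estimating $\tau_1$ amounts to estimating a variance.

We next show that $V$ cannot be improved. We use the minimax risk over small neighborhoods, in the spirit of Koshevnik and Levit (1976), because it remains meaningful when the Fisher information is infinite. Let $\mathcal L\ge0$ be a bounded continuous loss on $\mathbb R^d$ with convex symmetric sublevel sets. For an estimator $T$, put

$$\mathcal R_{n,\varrho}(T)=\sup E_{\theta',G'}\,\mathcal L\{\sqrt n(T-\theta')\}.$$

The supremum is over $(\theta',G')\in\Theta_m\times\mathcal G$ with $|\theta'-\theta|+\mathcal W_4(G',G)<\varrho$, where $\mathcal W_4$ is the Wasserstein distance of order four. A wrong value of $\hat m$ incurs the loss $\sup\mathcal L$.

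**Theorem 3.** *Assume C1 and C2.*

*(i) Under C3, $\hat\theta$ is locally asymptotically minimax:*

$$\lim_{\varrho\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\varrho}(\hat\theta)=\lim_{\varrho\downarrow0}\liminf_{n\to\infty}\inf_T\mathcal R_{n,\varrho}(T)=\int\mathcal L\,dN(0,V).$$

*The infimum includes estimators that know $m$, $Q$ and the center $(\theta,G)$.*

*(ii) Under C4, the efficient information $I$ for $\theta$ in (2) is nonsingular, $\psi$ is the efficient influence function, and $V=I^{-1}$. Thus $\hat\theta$ is semiparametrically efficient.*

For irregular densities $V$ can be singular, and the estimator adapts to this without modification.

**Corollary 1.** *Assume C1–C3. If the distributional derivative of $g$ is not in $L_2(\mathbb R)$, then $\hat b_j-b_j=o_p(n^{-1/2})$ for all $j$. If $g$ has at least two jumps, then also $\hat\tau_j/\hat\tau_k-\tau_j/\tau_k=o_p(n^{-1/2})$ for all $j,k$.*

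A density that is continuous and bounded away from zero on a compact interval, and zero elsewhere, jumps at both endpoints. Both conclusions therefore apply in the setting of Ma et al. whenever C2 holds.

Our last result concerns the nonparametric part.

**Theorem 4.** *Assume C1 and C2. Suppose that $G$ has a bounded density whose $q$th derivative is bounded near $u$, for an integer $q\ge2$. With $h=n^{-1/(2q+1)}$, Algorithm 2 satisfies*

$$\hat g(u)-g(u)=O_p(n^{-q/(2q+1)}).$$

This is the usual optimal rate for directly observed errors. For $q=2$ it equals $n^{-2/5}$. The bound $h^2+(nh)^{-1/2}$ of Ma et al. is stated under $nh^4\to0$, so it is of larger order than $n^{-3/8}$.

## 3. Examples

Every log-concave density in $\mathcal G$ satisfies the tail inequality in C4. Indeed, concavity gives $g(u')/g(u)\le g(u'-u)/g(0)$ when $u$ is between $0$ and $u'$, and such densities decay exponentially. The inequality holds for every normal density and is preserved under finite sums. Hence Theorem 3(ii) covers normal, logistic and Laplace errors, and all finite normal mixtures.

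The simulations of Ma et al. use two components, a uniform covariate and seven error laws: normal, uniform, two normal mixtures, log-normal, gamma and Rayleigh. Only the uniform law has compact support. After standardization, all seven satisfy C1–C3, so Algorithm 1 is locally asymptotically minimax in each case. Corollary 1 applies to the uniform case.

For Student errors, Theorem 2 requires more than four degrees of freedom, and Theorem 3(i) requires at least $2r+5$.

## 4. Discussion

We have shown that one procedure selects the number of components in (1), is asymptotically normal under four moments, and is optimal over a broad class of error densities. These results concern a new estimator, and they make no claim about the convergence of the EM iterations.

Several questions remain. We have not proved optimality for tails heavier than C3 allows, or the identity $V=I^{-1}$ without the tail inequality in C4. Parallel regression functions are excluded, as in the identifiability theorem of Ma et al. Finally, the first step of Algorithm 1 is a finite-dimensional but nonconvex minimization. We have not studied its numerical solution or the finite-sample behavior of the estimator.

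## Supplement

### S.1 Proof of Theorem 1

We first record three facts. The letter $C$ denotes a constant that may change from line to line.

*Linear independence.* For $t\ne0$ and distinct slopes, the entries of the vectors $xe^{itx^T\beta_j}$ are exponential monomials in $w$, and are linearly independent on every open set. By C1, $\Delta(t)>0$ at every candidate parameter whenever the marginal of $W$ is $Q$. With $A=\Gamma^{-1}\gamma$, we then have

$$
\begin{aligned}
M_0&=\Delta(t)\,P[\kappa e^{iv^TW}\{e^{itY}-e_t^TA(t)\}],\\
M_{jk}&=\Delta(\tau_jt)\Delta(\tau_kt)\{A_j(\tau_jt)-A_k(\tau_kt)\}.
\end{aligned}\tag{S1}
$$

*Envelopes.* We can write $M=\mathcal P(PU)$, where $\mathcal P$ is a fixed polynomial map and $U=U_{\theta,t,v}(w,y)$ is a finite vector of functions of modulus at most one. Put $B=1+Y^2\kappa(W)^{1/2}$. On compact parameter sets, the first two $\theta$-derivatives of $U$ are bounded by $C(1+t^2)B$. The integrands of $L_1,L_2$ and their first two derivatives are bounded by $CB$. Under (1), $B\le C(1+\epsilon^2)$, so $EB^2<\infty$.

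The $M$-part of $\zeta$ is $\mathcal P'(PU)U$, which is uniformly bounded. Its other two coordinates are the integrands of $L_1,L_2$. For $s\in L_2(P)$, the derivative of $\Psi$ in the direction $s\,dP$ is $E(s\zeta)$. All these functions are continuous in $(t,v)$, so the identities in $\mathbb H$ used below hold pointwise.

*Conditional centering.* Under (1), $A_j(t)=\varphi(\sigma_jt)$. Thus $M=0$ for any error law, and $\Psi=0$ when that law is standardized. This remains true after multiplying $P$ by $1+\delta s(W)$, for bounded $s$ and small $\delta$. Differentiating in $\delta$ gives $E(\zeta\mid W)=0$. Hence $\ell$, $\xi$ and $\psi$ also have conditional mean zero.

For a direction $\dot\theta\in\mathbb R^d$, dots denote directional derivatives with $G$ fixed. Write

$$\omega_{0j}=\dot\pi_j/\pi_j,\qquad \omega_{1j}=\dot\alpha_j/\sigma_j,\qquad \omega_{2j}=\dot\sigma_j/\sigma_j.$$

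**Lemma S1.** *Let $s\in L_2(P_{\theta,G})$ be real, with $E(s\mid W)=0$ and $J\dot\theta+E(s\zeta)=0$. Then there is a continuous function $\eta$ on $\mathbb R\setminus\{0\}$, with $\eta(-t)=\overline{\eta(t)}$, such that for every $t\ne0$, almost surely,*

$$E(se^{itY}\mid W)=\dot c_t(W)+\sum_j\pi_je^{itX^T\beta_j}\eta(\sigma_jt)=\sum_j\pi_je^{itX^T\beta_j}X^T\Phi_j(\sigma_jt), \tag{S2}$$

*where $\Phi_j(t)\in\mathbb C^{p+1}$ is defined by*

$$x^T\Phi_j(t)=\eta(t)+(\omega_{0j}+it\tau_jx^T\dot\beta_j)\varphi(t)+\omega_{2j}t\varphi'(t). \tag{S3}$$

*Proof.* Evaluate (S1) at $\theta+\delta\dot\theta$ and the signed measure $(1+\delta s)\,dP$, whose $W$-marginal is $Q$. Put $\varphi_{j,\delta}(t)=A_{j,\delta}(\tau_{j,\delta}t)$. This function is continuously differentiable in $(\delta,t)$ for $t\ne0$, and $\varphi_{j,0}=\varphi$.

By hypothesis, the derivative of $\Psi$ at $\delta=0$ vanishes. The equations for $M_{jk}$ show that $\eta=\partial_\delta\varphi_{j,\delta}|_{\delta=0}$ does not depend on $j$. Its symmetry follows from $A(-t)=\overline{A(t)}$. Next,

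$$\frac{M_0}{\Delta}=E\Big[\kappa e^{iv^TW}\Big\{c_t(W)+\delta E(se^{itY}\mid W)-\sum_j\pi_{j,\delta}e^{itX^T\beta_{j,\delta}}\varphi_{j,\delta}(\sigma_{j,\delta}t)\Big\}\Big].$$

This expression and its derivative vanish at $\delta=0$ for every $v$. Uniqueness of Fourier transforms in $v$ gives (S2). ∎

*Proof of part (i).* We have shown that $\Psi(\theta,P)=0$. Suppose that $\Psi(\theta',P)=0$. By (S1), there is a single function $\varphi^\circ$ such that, for every $t\neq0$,

$$\sum_{j\le m}\pi_je^{itx^T\beta_j}\varphi(\sigma_jt)=\sum_{k\le m'}\pi_k'e^{itx^T\beta_k'}\varphi^\circ(\sigma_k't)$$

on the support of $Q$. The coefficients on the left are nonzero for small $t$. By linear independence, $m'\ge m$ and we can relabel so that $b_j'=b_j$ for $j\le m$. Then

$$\pi_j'e^{it\alpha_j'}\varphi^\circ(\sigma_j't)=\pi_je^{it\alpha_j}\varphi(\sigma_jt),\qquad j\le m,\quad t\ne0.$$

An additional component would force $\varphi^\circ\equiv0$, so $m'=m$. Letting $t\to0$ shows that $\pi_j/\pi_j'$ does not depend on $j$, so $\pi_j'=\pi_j$.

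Consequently, for every $j$, $\varphi^\circ$ is the characteristic function of $\epsilon^\circ=\tau_j'(\alpha_j-\alpha_j'+\sigma_j\epsilon)$. The law $P$ follows (1) with parameter $\theta'$ and this error law. Therefore

$$0=L_1=E\kappa\cdot E\epsilon^\circ\sum_j\pi_j\sigma_j',$$

and, since this gives $E\epsilon^\circ=0$,

$$0=L_2=E\kappa\cdot\{E(\epsilon^\circ)^2-1\}\sum_j\pi_j\sigma_j'^2.$$

Thus $\epsilon^\circ$ is standardized, which gives $\alpha_j'=\alpha_j$ and $\sigma_j'=\sigma_j$.

*Proof of part (ii).* Suppose that $J\dot\theta=0$. Lemma S1 with $s=0$ and linear independence give $\Phi_j=0$. The coefficient of $w$ in (S3) gives $\dot b_j=0$. For small $t\ne0$, the constant coefficient shows that

$$\omega_{0j}+it\omega_{1j}+\omega_{2j}t\varphi'(t)/\varphi(t)$$

does not depend on $j$. Since $t\varphi'(t)/\varphi(t)=-t^2+o(t^2)$, none of $\omega_{0j},\omega_{1j},\omega_{2j}$ depends on $j$. Call them $\omega_0,\omega_1,\omega_2$.

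From $\sum_j\dot\pi_j=0$ we get $\omega_0=0$. The derivative of $L_1$ is then $-\omega_1E\kappa\sum_j\pi_j\sigma_j$, so $\omega_1=0$. The derivative of $L_2$ is then $-2\omega_2E\kappa\sum_j\pi_j\sigma_j^2$, so $\omega_2=0$. Hence $J$ is injective.

Finally, replace each $(\alpha_j,\sigma_j)$ by $(\alpha_j+\delta_1\sigma_j,(1+\delta_2)\sigma_j)$. This represents the same $P$ with error $(\epsilon-\delta_1)/(1+\delta_2)$, so $M$ remains zero. Thus $J$ maps a two-dimensional space into $\{0\}\oplus\mathbb R^2$, and by injectivity onto it. ∎

### S.2 Proof of Theorem 2

For later use, we let the data come from $P_{\theta_n,G_n}$, where $\theta_n\to\theta$ and $G_n\in\mathcal G$ satisfy $\mathcal W_4(G_n,G)\to0$. Let $J_n,\zeta_n,\ell_n,\xi_n$ be the population quantities at $(\theta_n,G_n)$.

Couple the models with the same $W$, with $\epsilon_n\to\epsilon$ in $L_4$, and with labels that agree with probability tending to one. The variables $B^2$ are then uniformly integrable. The envelopes in S.1 imply that $J_n\to J$ and that $(\ell_n,\xi_n)\to(\ell,\xi)$ in mean square under this coupling.

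The vector $\xi_n$ is the projection of $\zeta_n$ on the orthogonal complement of the range of $J_n$. By Theorem 1(ii), this projection annihilates the two unbounded coordinates. Hence

$$\|\xi_n\|\le C. \tag{S4}$$

Let $R_n$ minimize $E|\ell_n-R\xi_n|^2+\lambda_n\|R\|^2$, and put $\psi_n=\ell_n-R_n\xi_n$. Comparison with $R=0$ gives $\|R_n\|\le C\lambda_n^{-1/2}$.

**Lemma S2.** *Along every such sequence, $\mathrm{pr}(\hat m=m)\to1$, $\|\hat R-R_n\|=o_p(1)$, and*

$$\hat\theta-\theta_n=\mathbb P_n\psi_n+o_p(n^{-1/2}).$$

*Proof.* Expand the polynomial $\mathcal P$ around the population mean of $U$. Since $U$ is bounded, its centered sample mean has fourth moment $O(n^{-2})$, uniformly in $(t,v)$. The derivative envelopes control the variances of the other sample means. It follows that

$$\Psi(\theta_n,\mathbb P_n)=\mathbb P_n\zeta_n+O_p(n^{-1}),\qquad \partial_\theta\Psi(\theta_n,\mathbb P_n)=J_n+O_p(n^{-1/2}). \tag{S5}$$

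On each $\mathcal K_l$, the first two derivatives of $\Psi(\cdot,\mathbb P_n)$ are uniformly $O_p(1)$. Pointwise convergence therefore implies that $\Psi(\cdot,\mathbb P_n)\to\Psi(\cdot,P_{\theta,G})$ uniformly on $\mathcal K_l$, in probability.

Let $l_0$ be the least $l$ with $\theta\in\mathcal K_l$. By Theorem 1(i), the limiting criterion has a positive minimum on $\mathcal K_l$ for $l<l_0$. Also, $\mathcal K_{l_0+1}$ is a neighborhood of $\theta$, and $\|\Psi(\theta_n,\mathbb P_n)\|=O_p(n^{-1/2})$. Thus, with probability tending to one,

$$\hat l\in\{l_0,l_0+1\},\qquad \|\Psi(\tilde\theta,\mathbb P_n)\|\le\|\Psi(\theta_n,\mathbb P_n)\|.$$

Uniform convergence on $\mathcal K_{l_0+2}$ and Theorem 1(i) give consistency of $\hat m$ and $\tilde\theta$. Injectivity of $J$ and a Taylor expansion then give $\tilde\theta-\theta_n=O_p(n^{-1/2})$. Therefore $\hat J-J_n=O_p(n^{-1/2})$ and

$$\Psi(\tilde\theta,\mathbb P_n)=\mathbb P_n\zeta_n+J_n(\tilde\theta-\theta_n)+O_p(n^{-1}).$$

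With probability tending to one, $\tilde\theta$ is an interior minimizer, so $\hat J^*\Psi(\tilde\theta,\mathbb P_n)=0$. Solving this equation yields

$$\tilde\theta-\theta_n=\mathbb P_n\ell_n+O_p(n^{-1}),\qquad \Psi(\tilde\theta,\mathbb P_n)=\mathbb P_n\xi_n+O_p(n^{-1}). \tag{S6}$$

The formula for $\zeta$ and the envelopes also give, with one random factor for all $i$,

$$|\hat\ell_i-\ell_n(W_i,Y_i)|+\|\hat\xi_i-\xi_n(W_i,Y_i)\|\le O_p(n^{-1/2})B_i. \tag{S7}$$

Put $\Sigma=E(\xi_n\otimes\xi_n)$ and $\Sigma_1=E(\ell_n\otimes\xi_n)$. Let $\hat\Sigma,\hat\Sigma_1$ be the sample versions formed from $\hat\ell_i,\hat\xi_i$. By (S4), both population tensor products have bounded second moments. Together with (S7), this shows that $\hat\Sigma-\Sigma$ and $\hat\Sigma_1-\Sigma_1$ are $O_p(n^{-1/2})$ in Hilbert–Schmidt norm. Since $R_n=\Sigma_1(\Sigma+\lambda_n)^{-1}$,

$$\hat R-R_n=\{\hat\Sigma_1-\Sigma_1+R_n(\Sigma-\hat\Sigma)\}(\hat\Sigma+\lambda_n)^{-1}=O_p(n^{-1/2}\lambda_n^{-3/2})=o_p(1).$$

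Substituting this and (S6) into the definition of $\hat\theta$ proves the lemma. ∎

For $c\in\mathbb R^d$, $c^TR_n$ solves the ridge problem with response $c^T\ell_n$. Hence, for every $e\in\mathbb H$,

$$E(c^T\psi_n)^2\le E(c^T\ell_n-\langle e,\xi_n\rangle)^2+\lambda_n\|e\|^2.$$

Letting $n\to\infty$ and then minimizing over $e$ gives

$$\limsup_nE(c^T\psi_n)^2\le c^TVc. \tag{S8}$$

Now take $(\theta_n,G_n)=(\theta,G)$. The coordinates of $\psi_n-\psi$ are orthogonal to those of $\psi$, so (S8) implies $E|\psi_n-\psi|^2\to0$. Lemma S2 and the central limit theorem give the expansion and the normal limit. Finally, (S4), (S7) and $\|\hat R-R_n\|=o_p(1)$ give

$$n^{-1}\sum_i|\hat\ell_i-\hat R\hat\xi_i-\psi(W_i,Y_i)|^2=o_p(1),$$

so $\hat V\to V$ in probability. ∎

### S.3 Proofs of Theorem 3 and Corollary 1

For functions $\Lambda_1,\dots,\Lambda_m$ of $u$, which may also depend on $w$, write

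$$\mathcal T[\Lambda_j](w,y)=\sum_j\pi_j\tau_j\Lambda_j\{\tau_j(y-x^T\beta_j)\}.$$

Thus $f=\mathcal T[g]$. For any density $g$, the Cauchy–Schwarz inequality gives

$$\iint\frac{\mathcal T[\Lambda_j]^2}{\mathcal T[g]}\,dy\,dQ\le\sum_j\pi_j\iint\frac{\Lambda_j^2}{g}\,du\,dQ. \tag{S9}$$

For a direction $\dot\theta$, define, in the sense of distributions in $u$,

$$\mathcal D_jg=\omega_{0j}g-\{(\tau_jx^T\dot\beta_j+\omega_{2j}u)g\}'.$$

We use the Fourier kernel $e^{itu}$. The transform of $\mathcal D_jg$ is then the right side of (S3) without $\eta$.

**Scores.** Suppose for the moment that $G\in\mathcal G$ has finite Fisher information. Let $\mathcal A$ be the orthogonal complement of $\{1,u,u^2\}$ in $L_2(G)$. Its bounded elements are dense in it, because its codimension is finite. For bounded $a\in\mathcal A$, the path $(\theta+\delta\dot\theta,(1+\delta a)g)$ is differentiable in quadratic mean, with score

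$$S_{\dot\theta,a}=\mathcal T[\mathcal D_jg+ag]/f.$$

For the complete data $(W,Z,Y)$, this is the usual location–scale calculation, using $E|W|^2<\infty$. Differentiability is preserved when $Z$ is discarded, and the score is replaced by its conditional expectation (Bickel et al., 1993, Appendix A.5). The efficient information is given by

$$\dot\theta^TI\dot\theta=\inf_{a\in\mathcal A}ES_{\dot\theta,a}^2.$$

Along the path, $\Psi=0$ and its integrands have uniformly bounded second moments. Differentiating gives $J\dot\theta+E(S_{\dot\theta,a}\zeta)=0$. Hence $E(S_{\dot\theta,a}\ell)=\dot\theta$ and $E(S_{\dot\theta,a}\xi)=0$. By density,

$$E(\psi S_{\dot\theta,a})=\dot\theta\qquad\text{for all }a\in\mathcal A. \tag{S10}$$

In particular, $I$ is nonsingular. The local asymptotic minimax theorem for a linear tangent set (van der Vaart, 1998, Theorem 25.21 and Lemma 25.25) now gives, at any such $G$ and for every $\varrho>0$,

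$$\liminf_n\inf_T\mathcal R_{n,\varrho}(T)\ge\int\mathcal L\,dN(0,I^{-1}). \tag{S11}$$

**The form of $\psi$.** We now drop the assumption of finite Fisher information. The next lemma shows that $\psi$ still has the form of a score, with a distribution $\mu$ in place of $ag$. Let $\mathbb L=L_2\{(1+|u|)^6du\}$. The Fourier transform maps $\mathbb L$ onto the Sobolev space $H^3(\mathbb R)$.

**Lemma S3.** *Assume C1–C3. Fix $c\in\mathbb R^d$, and put $s=c^T\psi$ and $\dot\theta=Vc$. There are a real tempered distribution $\mu$ and functions $\Lambda_j\in\mathbb L^{p+1}$ such that*

$$\mathcal D_jg+\mu=x^T\Lambda_j\ \text{ for all }w,\qquad sf=\mathcal T[x^T\Lambda_j]\ \text{ almost everywhere}.$$

*The transform $\eta$ of $\mu$ belongs locally to $H^3$, and $\eta(0)=\eta'(0)=\eta''(0)=0$.*

*Proof.* By the definition of $\psi$, $E(s\xi)=0$ and $E(s\ell)=Vc$. Thus $J\dot\theta+E(s\zeta)=0$, and Lemma S1 applies.

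Put $F=sf$. On $D$, C3 gives $f(y\mid w)\le C(1+|y|)^{-2r-6}$. By C2,

$$\int_D\int F^2(1+|y|)^{2r+6}\,dy\,dw\le C\,Es^2.$$

The left side of (S2), as a function of $t$, therefore belongs to $H^{r+3}(\mathbb R;L_2(D))$. Fix a nonnegative $\chi\in C_c^\infty(D)$ with integral one.

*Step 1: frequencies away from zero.* Let $z_t=(xe^{itx^T\beta_j})_{j\le m}$ and

$$\Omega(t)=\int\chi\,\bar z_tz_t^T\,dw.$$

The diagonal blocks are constant and positive definite. The other blocks are Schwartz functions of $t$, because the slopes are distinct. Moreover, $\Omega(t)$ is positive definite for $t\ne0$. Hence $\Omega^{-1}$ and its derivatives are bounded on $|t|\ge t_0$, for each $t_0>0$. Integrating (S2) against $\chi\bar z_t$ and applying $\Omega^{-1}$ shows that $\Phi_j\in H^3(|t|>t_0)$ for each $t_0>0$.

*Step 2: the possible singularity at zero.* By C3, $\varphi$ has $2r+4\ge r+4$ continuous derivatives. Subtracting $\dot c_t$ in (S2) shows that

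$$\Upsilon(w,t):=\sum_j\pi_je^{itx^T\beta_j}\eta(\sigma_jt)$$

extends to an element of $H^{r+3}_{\rm loc}(\mathbb R;L_2(D))$.

After relabeling, there is a polynomial $\mathsf p$ of degree $r$ with $\mathsf p(b_1)=1$ and $\mathsf p(b_j)=0$ for $j>1$. The function

$$\chi_t(w)=t^r\,\mathsf p(i\nabla_w/t)\{\chi(w)e^{-itx^T\beta_1}\}$$

is smooth in $(t,w)$, including at $t=0$. Integration by parts gives

$$\int\chi_t\,\Upsilon\,dw=\pi_1t^r\eta(\sigma_1t).$$

Hence $t^r\eta(t)\in H^{r+3}(-1,1)$.

If $k\in H^{l+1}(-1,1)$, then $\{k(t)-k(0)\}/t=\int_0^1k'(zt)\,dz$ belongs to $H^l(-1,1)$, by Minkowski's inequality. Applying this $r$ times gives

$$\eta(t)=\sum_{l=1}^rd_lt^{-l}+\eta_0(t),\qquad \eta_0\in H^3(-1,1).$$

*Step 3: there is no singularity.* Suppose that $l$ is the largest index with $d_l\ne0$. As $t\to0$,

$$\int\chi\,\Upsilon\,dw\sim d_lt^{-l}\sum_j\pi_j\sigma_j^{-l}.$$

The sum is positive, whereas the left side is bounded. Hence all $d_l$ vanish. So $\eta\in H^3(-1,1)$, and (S3) with Step 1 gives $\Phi_j\in H^3(\mathbb R)$.

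*Step 4: the moment constraints.* By (S2),

$$E\{\kappa(se^{itY}-\dot c_t)\}=\sum_j\pi_jE(\kappa e^{itX^T\beta_j})\,\eta(\sigma_jt).$$

The left side is twice continuously differentiable and vanishes at zero. Its first two derivatives there are $i$ and $i^2$ times the $L_1$ and $L_2$ coordinates of $J\dot\theta+E(s\zeta)$. It is therefore $o(t^2)$.

The function $\eta$ is twice continuously differentiable. If its first nonzero Taylor term were $d_0t^l$ with $l\le2$, the right side would be asymptotic to $d_0t^lE\kappa\sum_j\pi_j\sigma_j^l$, a contradiction.

Let $\mu$ and $\Lambda_j$ be the inverse transforms of $\eta$ and $\Phi_j$. Equation (S3) gives the first identity of the lemma. For $Q$-almost every $w$, (S2) holds at all nonzero rational $t$, and hence at all $t$ by continuity. Fourier inversion gives the second identity. ∎

*Proof of Theorem 3(i), upper bound.* Take any sequence as in S.2. By (S4), $|R_n\xi_n|\le C\lambda_n^{-1/2}=o(\sqrt n)$. Also, $|\ell_n|^2$ is uniformly integrable. Thus $\psi_n$ satisfies the Lindeberg condition.

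By Lemma S2 and (S8), every subsequence has a further subsequence along which $\sqrt n(\hat\theta-\theta_n)\to N(0,V')$ with $V'\le V$. Anderson's lemma states that $\int\mathcal L\,dN(0,V')$ is nondecreasing in $V'$ for our losses. So the limiting risk is at most $\int\mathcal L\,dN(0,V)$. Since the sequence was arbitrary, a diagonal argument gives the same bound for $\lim_\varrho\limsup_n\mathcal R_{n,\varrho}(\hat\theta)$.

*Proof of Theorem 3(i), lower bound.* We construct nearby regular densities whose information bounds are at least $V$, up to a factor close to one.

Let $\phi_\delta$ be the $N(0,\delta^2)$ density and $g_\delta=g*\phi_\delta$. For $\nu\in(0,1)$ and $\delta^2<\nu$, let $g^\circ_\delta$ be the Student density with five degrees of freedom, scaled to have variance $1-(1-\nu)\delta^2/\nu$. Put

$$\bar g=(1-\nu)g_\delta+\nu g^\circ_\delta.$$

Its law belongs to $\mathcal G$, and converges to $G$ in $\mathcal W_4$ as $\delta\to0$ and then $\nu\to0$.

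With $N_0$ an independent standard normal variable, $(g_\delta'/g_\delta)(u)=-E(N_0\mid\epsilon+\delta N_0=u)/\delta$. Jensen's inequality shows that $g_\delta$ has finite Fisher information. By convexity, so does $\bar g$. Let $\bar I$ be the efficient information at $(\theta,\bar g)$.

Fix $c$, use the notation of Lemma S3, and let $\mu_\delta=\mu*\phi_\delta$. By (S3), its transform belongs to $H^3(\mathbb R)$, so $\mu_\delta\in\mathbb L$. Its moments of orders $0,1,2$ vanish. Since $g^\circ_\delta(u)\asymp(1+|u|)^{-6}$, the function $a=(1-\nu)\mu_\delta/\bar g$ belongs to the space $\mathcal A$ at $\bar g$.

The identity $u(g*\phi_\delta)=(ug)*\phi_\delta+g*(u\phi_\delta)$ gives

$$\mathcal D_jg_\delta+\mu_\delta=x^T(\Lambda_j*\phi_\delta)-\omega_{2j}\,g*(u\phi_\delta)'=:x^T\Lambda_{j\delta}.$$

Convolution with $\delta^{-1}K(\cdot/\delta)$, for a Schwartz function $K$, converges strongly on $\mathbb L$ to $\int K$ times the identity. The kernel $(u\phi_\delta)'$ has this form with integral zero, and $g\in\mathbb L$. Hence $\Lambda_{j\delta}\to\Lambda_j$ in $\mathbb L$, as in Friedrichs' commutator lemma.

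Put $F_\delta=\mathcal T[x^T\Lambda_{j\delta}]$. Using the direction $a$ and then the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
\dot\theta^T\bar I\dot\theta&\le\iint\frac{\{(1-\nu)F_\delta+\nu\mathcal T[\mathcal D_jg^\circ_\delta]\}^2}{(1-\nu)\mathcal T[g_\delta]+\nu\mathcal T[g^\circ_\delta]}\\
&\le\iint\frac{(1-\nu)^2F_\delta^2}{(1-\nu)\mathcal T[g_\delta]+\nu\mathcal T[g^\circ_\delta]/2}+2\nu\iint\frac{\mathcal T[\mathcal D_jg^\circ_\delta]^2}{\mathcal T[g^\circ_\delta]},
\end{aligned}
$$

where the integrals are with respect to $dy\,dQ$.

Fix $\nu$ and let $\delta\to0$. By (S9), the last term is eventually at most $C\nu|\dot\theta|^2$, with $C$ independent of $\nu$. Also, $g^\circ_\delta\ge g^\circ_0/2$ eventually, and (S9) with $E|X|^2<\infty$ gives

$$\iint\frac{(F_\delta-F)^2}{\mathcal T[g^\circ_0]}\to0,\qquad \iint\frac{F^2}{\mathcal T[g^\circ_0]}<\infty.$$

We may thus replace $F_\delta$ by $F=sf$ in the first term. Since $g_\delta\to g$ almost everywhere, dominated convergence bounds its limit by $Es^2=c^TVc$. As $|Vc|^2\le\|V\|c^TVc$, we conclude that

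$$\limsup_{\delta\to0}(Vc)^T\bar I(Vc)\le(1+C\nu)\,c^TVc\qquad\text{for every }c.$$

The expressions on the left are nonnegative quadratic forms in $c$ with eventually bounded coefficients. The bound is therefore uniform on the unit sphere of the range of $V$. So, for all small $\delta$, $V\bar IV\le(1+2C\nu)V$. Taking $z=Vc/(1+2C\nu)$ in

$$c^T\bar I^{-1}c=\sup_z\,(2c^Tz-z^T\bar Iz)$$

gives $\bar I^{-1}\ge V/(1+2C\nu)$.

Given $\varrho>0$, the neighborhood of $(\theta,G)$ of radius $\varrho$ contains a neighborhood of $(\theta,\bar g)$ once $\nu$ and $\delta$ are small. Applying (S11) at $(\theta,\bar g)$, together with Anderson's lemma, gives

$$\liminf_n\inf_T\mathcal R_{n,\varrho}(T)\ge\int\mathcal L\,dN\{0,V/(1+2C\nu)\}.$$

Letting $\nu\to0$ completes the proof. ∎

*Proof of Theorem 3(ii).* By (S10), $\psi$ is an influence function for $\theta$. It is the efficient one if each $c^T\psi$ belongs to the tangent space. By Lemma S3, it suffices to prove that $\mu=ag$ with $a\in L_2(G)$. The conditions on $\eta$ at zero then give $a\in\mathcal A$, so that $c^T\psi=S_{Vc,a}$. Since $E(\psi\mid W)=0$, the conclusion holds whether or not $Q$ is known.

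Under C4, $g$ is bounded and $(1+|u|)g'\in L_2(\mathbb R)$. Hence $\mu\in L_2(\mathbb R)$, and

$$\mathcal T[\mu]=s_1f,\qquad s_1=s-S_{\dot\theta,0}\in L_2(P_{\theta,G}).$$

The set $\{g>0\}$ is an interval $(u_-,u_+)$ containing zero, and $g$ is bounded away from zero on its compact subintervals. Only the two ends need attention. We treat the right end; the left is symmetric.

We first find $j$, a ball $D'\subset D$ and $u_0\in(0,u_+)$ such that

$$f(x^T\beta_j+\sigma_ju\mid w)\le Cg(u),\qquad w\in D',\quad u>u_0. \tag{S12}$$

If $u_+<\infty$, choose $D'$ and $j$ so that $x^T\beta_j+\sigma_ju_+$ is strictly the largest of these $m$ quantities on the closure of $D'$. This is possible because the slopes are distinct. For $u_0$ close to $u_+$, all other components vanish in (S12).

If $u_+=\infty$, consider the components of largest scale. Among them, choose $j$ so that $x^T\beta_j$ is largest on a ball $D'$. For all large $u$ and all $k$, we have $\tau_k\{x^T(\beta_j-\beta_k)+\sigma_ju\}\ge u$ on $D'$. The tail inequality in C4 then gives (S12).

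Put $\tilde F(w,u)=\mathcal T[\mu](w,x^T\beta_j+\sigma_ju)$. By (S12) and C2, $\tilde F$ equals $\sqrt{g(u)}$ times a square integrable function on $D'\times(u_0,\infty)$.

We isolate the $j$th summand by differentiation, a standard device for sums of ridge functions (Diaconis and Shahshahani, 1984). Choose $v$ with $v^T(b_j-b_k)\neq0$ for all $k\ne j$. The operator

$$\partial_u-\frac{\sigma_j}{v^T(b_j-b_k)}\,v^T\nabla_w$$

annihilates the $k$th summand of $\tilde F$. It acts as $\partial_u$ on the $j$th summand, which is $\pi_j\tau_j\mu(u)$. Apply all $m-1$ operators, and integrate in $w$ against a smooth bump of integral one in $D'$. In the sense of distributions,

$$\mu^{(m-1)}=\sum_{l=0}^{m-1}F_l^{(m-1-l)},\qquad F_l(u)=\int\chi_l(w)\tilde F(w,u)\,dw,$$

for some $\chi_l\in C_c^\infty(D')$. On $(u_0,\infty)$, each $F_l$ belongs to $\mathcal C=\{\sqrt g\,k:k\in L_2(u_0,\infty)\}$.

The antiderivative $\mathcal IF(u)=-\int_u^\infty F$ maps $\mathcal C$ into itself. Indeed, C4 gives

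$$|\mathcal I(\sqrt g\,k)(u)|\le C\sqrt{g(u)}\int_0^\infty e^{-cz/2}|k(u+z)|\,dz,$$

and the last integral is square integrable in $u$ by Young's inequality. Now $\mu-\sum_l\mathcal I^lF_l$ has vanishing derivative of order $m-1$ on $(u_0,\infty)$. It is a square integrable polynomial there, so it is zero. Thus $\mu\in\mathcal C$ on $(u_0,\infty)$, as required. ∎

*Proof of Corollary 1.* Let $\dot\theta$ lie in the range of $V$. The coefficient of $w$ in Lemma S3 shows that $\dot b_jg'\in\mathbb L^p$. If $g'\notin L_2(\mathbb R)$, this forces $\dot b_j=0$. The rows of $V$ for the slopes therefore vanish.

Setting $w=0$ in the same lemma gives $\mathcal D_jg-\mathcal D_kg\in L_2(\mathbb R)$. Hence

$$\{\omega_{1j}-\omega_{1k}+(\omega_{2j}-\omega_{2k})u\}\,g(u)$$

has a continuous version. If $g$ has two jumps, the affine factor vanishes at both, so $\omega_{2j}=\omega_{2k}$. The gradient of $\tau_j/\tau_k$ is then orthogonal to the range of $V$. Both assertions follow from Theorem 2 and the delta method. ∎

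### S.4 Proof of Theorem 4

By Theorem 2, we may assume that $\hat m=m$ and $\hat\theta-\theta=O_p(n^{-1/2})$. Define

$$A^\circ(t)=(\pi_1/\hat\pi_1)e^{it(\alpha_1-\hat\alpha_1)}\varphi(\sigma_1t).$$

Let $K$ have Fourier transform $\rho$, and put $K_h=h^{-1}K(\cdot/h)$. Replacing both $\tilde\varphi(\hat\sigma_1t)$ and $\hat A(t)$ by $A^\circ(t)$ in $\hat g(u)$ gives

$$\frac{\pi_1\hat\sigma_1}{\hat\pi_1\sigma_1}\,(K_{\tau_1h}*g)\{\tau_1(\hat\sigma_1u+\hat\alpha_1-\alpha_1)\}=g(u)+O_p(h^q+n^{-1/2}). \tag{S13}$$

Here we used that $K$ is a Schwartz function with integral one whose higher moments all vanish. It remains to bound the errors of the two replacements.

*Low frequencies.* Put $\mathsf d=\tilde\varphi-\varphi$. It is bounded by two and has Lipschitz constant at most two. The criterion in Step 1 of Algorithm 2 is $O_p(n^{-1})$ at $\varphi$, and hence also at $\tilde\varphi$. Take the difference of the two residuals, and replace the estimated $\Gamma$ and $\sigma_j$ by their true values. This gives

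$$\int_{-1}^1\big|\Gamma(t)\{\mathsf d(\sigma_jt)\}_j\big|^2dt=O_p(n^{-1}). \tag{S14}$$

Let $\mathcal F$ be the linear space of $k\in C_c^\infty(-1,1)$ with $\int k(t)\mathsf d(\sigma_1t)\,dt=O_p(n^{-1/2})$. We claim that $\mathcal F=C_c^\infty(-1,1)$.

The determinant $\Delta$ is analytic and positive off zero. So $\|\Gamma(t)^{-1}\|\le C|t|^{-l_1}$ on $[-1,1]$ for some integer $l_1$. By (S14), $\mathcal F$ contains every $k$ that is $O(|t|^{l_1})$ at zero.

For $0\le l<l_1$, choose a smooth $k_l$ with small support that equals $t^l$ near zero. Test the first coordinate in (S14) against $k_l$ and change variables. This shows that $\mathcal F$ contains

$$\sum_j\frac{\sigma_1}{\sigma_j}(k_l\Gamma_{1j})\Big(\frac{\sigma_1t}{\sigma_j}\Big)=t^l\,\pi_1E\kappa\sum_j\pi_j\Big(\frac{\sigma_1}{\sigma_j}\Big)^{l+1}+O(|t|^{l+1}).$$

The leading coefficient is positive. These functions can therefore match the first $l_1$ Taylor coefficients of any $k$, which proves the claim.

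Take $k(t)=e^{-it\sigma_1u}\rho(t)$. By the Lipschitz bounds and the rate of $\hat\theta$, the low-frequency error is $O_p(n^{-1/2})$.

*High frequencies.* At the true coefficients, the population Gram matrix of Step 2 dominates a positive multiple of the matrix $\Omega(t)$ in the proof of Lemma S3. The properties of $\Omega$ used only C1 and C2. The smallest eigenvalue is thus bounded away from zero on $|t|\ge1/2$.

The weights $\kappa$ make the summands of the sample Gram matrix bounded and Lipschitz in $t$. Chebyshev's inequality on a grid of $O(1/h)$ points, with $nh\to\infty$, gives uniform consistency on $|t|\le1/h$. Replacing $\beta_j$ by $\hat\beta_j$ changes the matrix by $O_p(h^{-1}n^{-1/2})=o_p(1)$. Therefore, with probability tending to one, $\hat A(t)$ is the average of $\upsilon_t(W_i)e^{itY_i}$ over the second half of the sample, where

$$|\upsilon_t(w)|\le C\kappa(w)|x|.$$

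The weights $\upsilon_t$ depend only on the first half and on the covariates. We condition on these.

The conditional density of $Y$ is bounded. By Plancherel's identity, the conditional variance of the high-frequency part of $\hat g(u)$ is at most

$$\frac Cn\int|\rho(ht)-\rho(t)|^2dt=O\{(nh)^{-1}\}.$$

For the conditional mean, expand

$$e^{itx^T\beta_j}=e^{itx^T\hat\beta_j}\{1+itx^T(\beta_j-\hat\beta_j)\}+O(t^2|x|^2|\hat\beta_j-\beta_j|^2).$$

The leading term lies in the span of the regressors and is fitted exactly. Hence the conditional mean of $\hat A(t)$ differs from $A^\circ(t)$ by at most $O_p(n^{-1})\,t^2\sum_j|\varphi(\sigma_jt)|$, uniformly in $t$.

Since $g$ is bounded, $\varphi\in L_2(\mathbb R)$. Integrating over $|t|\le1/h$ gives a bias of order $O_p(n^{-1}h^{-5/2})$. This is $o_p\{(nh)^{-1/2}\}$, because $q\ge2$ implies $nh^4\to\infty$.

Combining these bounds with (S13) gives

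$$\hat g(u)-g(u)=O_p\{h^q+(nh)^{-1/2}\}=O_p(n^{-q/(2q+1)}).\qquad∎$$
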